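# Regress or Discretize: Optimal Sample Complexity for Continuous-Space Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process whose Bellman operator is smooth of order $\nu$, one regression method attains the optimal sample complexity for every $\nu$, including the Lipschitz case previously handled by discretization (Maran et al., 2024b). We ask what happens when the action coordinates are divided among competing players. For state dimension $d_S$ and action dimensions $d_1\ge\dots\ge d_m$, we prove that the minimax number of generative-model calls needed to learn an $\varepsilon$-equilibrium has exponent
$$2+\frac{d_S+d_1+\min\{d_2+\dots+d_m,\ \nu d_S\}}{\nu+1}.$$
This holds for Nash equilibria of two-player zero-sum games and for coarse correlated equilibria of general-sum games. The opponents' dimensions are free for $\nu=0$, as in tabular games, and each further derivative exposes $d_S$ of them. The optimal exponent is attained either by regressing on the joint action space or by discretizing the state, and no combination of the two improves it. The lower bound rests on a small game, with payoffs affine in the state, whose approximate equilibria must spell out the digits of the state.

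## 1 Introduction

A *Markov game* (Shapley, 1953) models several agents who act in a common environment, each collecting its own reward. Its *sample complexity* is the number of simulator calls needed to find an approximate equilibrium. For finitely many states and actions this quantity is well understood. Estimating the whole model has a cost proportional to the product of the sizes of the action sets (Zhang et al., 2020), which is known as the *curse of multiagents*. The curse can be avoided by letting each player run a no-regret algorithm (Bai et al., 2020; Jin et al., 2021). In this way, Li et al. (2022) obtained the bound $\widetilde{\mathcal O}(H^4|\mathcal S|\sum_i|\mathcal A_i|\,\varepsilon^{-2})$, which is optimal for a fixed number of players. A tabular game is therefore about as hard as the Markov decision process (MDP) of its largest player.

For one agent in a continuous state-action space of dimension $d$, discretization solves Lipschitz MDPs with $\widetilde{\mathcal O}(\varepsilon^{-2-d})$ samples (Sinclair et al., 2019). Maran et al. (2024a) introduced the class of *weakly $\nu$-smooth* MDPs. Maran et al. (2024b) solved its periodic version at the optimal rate $\widetilde{\mathcal O}(\varepsilon^{-2-d/(\nu+1)})$. Their technique, *projection by convolution*, randomizes the queries so that each sample is unbiased for a trigonometric projection of the target. Since the result includes $\nu=0$, it shows that regression loses nothing to discretization.

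Work on games with large state spaces follows two lines. One places a linear or kernel model on the joint state-action space and pays for the complexity of that model (Xie et al., 2020; Qiu et al., 2021). The other avoids the curse by assuming that each player's Q-function remains representable after averaging over the opponents' policies (Cui et al., 2023; Wang et al., 2023). Smoothness of the game does not imply this assumption, because policies need not be smooth. Neither line tells us whether one can profit from smoothness and avoid the curse together.

**Our Contribution.** We determine the optimal exponent for smooth Markov games. Let $d_{-1}=d_2+\dots+d_m$ and
$$e^\star:=2+\frac{d_S+d_1+\min\{d_{-1},\ \nu d_S\}}{\nu+1}.\tag{1}$$
The table compares $e^\star$ with what existing methods give in this setting.

| Method | Type of bound | Exponent of $1/\varepsilon$ |
|---|---|---|
| Discretize everything, then use Li et al. (2022) | upper | $2+d_S+d_1$ |
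| Regress on the joint space as in Maran et al. (2024b) | upper | $2+(d_S+d_1+d_{-1})/(\nu+1)$ |
| Make all players but one irrelevant | lower | $2+(d_S+d_1)/(\nu+1)$ |
| **Theorems 3 and 4** | **both** | $e^\star$ |

The main result is the lower bound, which exceeds the single-agent bound for every $\nu\ge1$. When $d_{-1}\le\nu d_S$, it says that finding one equilibrium has the same exponent as estimating all the payoffs. This is true already for two-player zero-sum games with horizon two and known rewards. The upper bound combines projection by convolution with exponential weights. It improves on both earlier upper bounds when $\nu\ge1$ and $d_{-1}>\nu d_S$.

**Remark 1.** Our bounds match up to logarithmic factors if $d_{-1}<\nu d_S$ or $\nu=0$. Otherwise they match up to a factor $\exp(\mathcal O(\sqrt{\log(1/\varepsilon)}))$. We do not optimize the dependence on the horizon or on the number of players. The letter $C$ denotes constants that depend only on the dimensions, $m$ and $\nu$, and may change from line to line.

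## 2 Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$. We consider a game with $m$ players, horizon $H$, state space $\mathcal S=\mathbb T^{d_S}$ and action spaces $\mathcal A_i=\mathbb T^{d_i}$, where $d_S\ge1$ and $d_1\ge\dots\ge d_m\ge1$. These are the periodic cubes of Maran et al. (2024b), rescaled. Put $\mathcal A=\prod_i\mathcal A_i$, $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+d_1+d_{-1}$.

At stage $h$ and point $z=(x,a)$, player $i$ receives $R_{i,h}(z)\in[0,1]$, and the next state is drawn from $p_h(\cdot|z)$. We write $P_hV(z)=\int V\,dp_h(\cdot|z)$. A distribution in place of an argument denotes an expectation. The game is *zero-sum* if $m=2$ and $R_{1,h}+R_{2,h}=1$.

**Value functions and equilibria.** A policy $\pi$ assigns a distribution $\pi_h(x)$ on $\mathcal A$ to each stage and state. Let $\pi_{-i,h}(x)$ be its marginal on the players other than $i$. The value and the best-response value of player $i$ vanish at stage $H+1$ and satisfy
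$$V^\pi_{i,h}(x)=[R_{i,h}+P_hV^\pi_{i,h+1}](x,\pi_h(x)),\qquad V^\dagger_{i,h}(x)=\sup_{a_i}\,[R_{i,h}+P_hV^\dagger_{i,h+1}](x,a_i,\pi_{-i,h}(x)).$$
Define
$$\operatorname{gap}(\pi,x)=\max_i\big(V^\dagger_{i,1}(x)-V^\pi_{i,1}(x)\big)_+.$$
The policy is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if $\operatorname{gap}(\pi,x)\le\varepsilon$ for all $x$. It is an *$\varepsilon$-Nash equilibrium* if, in addition, every $\pi_h(x)$ is a product distribution.

**Learner's goal.** A generative model answers a query $(z,h)$ with the rewards and a fresh sample from $p_h(\cdot|z)$. Queries may be randomized and adaptive. The learner must return an $\varepsilon$-Nash equilibrium in the zero-sum case and an $\varepsilon$-CCE in general. We denote the number of queries by $n$.

**Smoothness in games.** The space $\mathcal C^{\nu,1}$ consists of the functions on a torus whose derivatives of order $\nu\in\{0,1,\dots\}$ are Lipschitz. Its norm is $\|f\|_\nu=\max_{|\alpha|\le\nu+1}\|\partial^\alpha f\|_{L^\infty}$. In a zero-sum game, the Bellman optimality operator is replaced by the Shapley operator
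$$\mathcal T_hf=R_{1,h}+P_h(\operatorname{val}f),\qquad \operatorname{val}f(x)=\max_{\mu_1}\min_{\mu_2}f(x,\mu_1,\mu_2),$$
where $\mu_1,\mu_2$ range over mixed actions. Fix $C_{\mathcal T}\ge1$.

**Assumption 1** (weakly smooth zero-sum game). For all $h$ and $f\in\mathcal C^{\nu,1}$, we have $\|\mathcal T_hf\|_\nu\le C_{\mathcal T}(\|f\|_\nu+1)$.

This is the assumption of Maran et al. (2024b), with the maximum replaced by the value of a game. General-sum games have no unique value. For them we use the stronger condition of Maran et al. (2024c).

**Assumption 2** (mildly smooth game). For all $i,h$ and bounded measurable $V$, we have $\|R_{i,h}+P_hV\|_\nu\le C_{\mathcal T}(\|V\|_\infty+1)$.

A zero-sum game that satisfies Assumption 2 also satisfies Assumption 1.

## 3 Smoothness against an opponent

### 3.1 Our Approach

We begin with an informal count. At accuracy $\varepsilon$, a smooth function has about $N=\varepsilon^{-1/(\nu+1)}$ degrees of freedom per coordinate. One might expect a smooth game to behave like a tabular game with $N^{d_S}$ states and $N^{d_i}$ actions. This would give the cost $\varepsilon^{-2}N^{d_S+d_1}$.

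Tabular algorithms, however, save samples by learning payoffs only against the actions that the opponents use. Inside one state cell of side $1/N$, payoffs can vary by $1/N$, which is much more than $\varepsilon$ if $\nu\ge1$. The cell thus contains about $N^{\nu d_S}$ distinguishable states. If the opponents must act differently in each, the cost is multiplied by $\min\{N^{d_{-1}},N^{\nu d_S}\}$, which gives (1).

The difficulty is to force this behavior. The opponents' action has to encode the position of the state within its cell. A payoff that rewards this directly oscillates at frequency $N$. Its amplitude is then $\mathcal O(\varepsilon)$, so it separates only a bounded number of positions. In Section 3.3 we instead make a mixed strategy compute the position from payoffs that do not oscillate.

### 3.2 Convolution from a Single Query

Let $F_N$ be the Fejér kernel on $\mathbb T$, with Fourier coefficients $(1-|j|/N)_+$. On $\mathbb T^q$, let $D_N$ be the tensor power of the de la Vallée Poussin kernel $2F_{2N}-F_N$. Then
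$$\|D_N\|_{L^1}\le3^q,\qquad\|D_N\|_\infty\le(3N)^q,\qquad\|D_N*f-f\|_\infty\le CN^{-\nu-1}\|f\|_\nu.\tag{2}$$
For the last bound, apply Jackson's theorem (DeVore and Lorentz, 1993) one variable at a time, using that the univariate kernel reproduces trigonometric polynomials of degree at most $N$.

Maran et al. (2024b) estimate $D_N*g$ at a chosen point by perturbing that point. We use an importance-weighted form of their idea, in which one query serves all points.

**Lemma 1.** Let $u$ be uniform on $\mathbb T^q$, and let $Y\in[0,H]$ satisfy $\mathbb E[Y|u]=g(u)$. Put $\widehat g(z)=D_N(z-u)Y$. If $0<\zeta\le1$ and $0<\lambda\le\zeta H^{-2}(9N)^{-q}$, then for every $z$,
$$\mathbb E\,e^{\pm\lambda\widehat g(z)}\le1\pm\lambda(D_N*g)(z)+\lambda\zeta.$$

*Proof.* We have $\mathbb E\,\widehat g(z)=(D_N*g)(z)$. By (2), $\lambda|\widehat g(z)|\le1$ and $\mathbb E\,\widehat g(z)^2\le H^2(9N)^q$. Now use $e^y\le1+y+y^2$ for $|y|\le1$. ∎

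### 3.3 Reading Digits with a Linear Program

Fix positive integers $r_1,\dots,r_\kappa\le r$. Put $w_0=1$ and $w_j=w_{j-1}/(4r_j)$, so that
$$\sum_{l>j}w_lr_l\le w_j/3\qquad(0\le j\le\kappa).\tag{3}$$
To a digit string $b$, with $b_j\in\{0,\dots,r_j-1\}$, associate the interval
$$I(b)=\sum_jw_jb_j+[0,\ w_\kappa/12]\subset[0,1/2].$$
These intervals are disjoint and have total length $4^{-\kappa}/12$.

For real $t$, define a linear system $\mathcal L(t)$. Its nonnegative variables are $y_{ju}$ and $y_{ju,lv}=y_{lv,ju}$ for $l\ne j$, where $u$ and $v$ range over the values of digits $j$ and $l$. For all $j$, $u$ and $l\ne j$, it requires
$$\sum_uy_{ju}=1,\qquad\sum_vy_{ju,lv}=y_{ju},\tag{4}$$
$$\Big|(w_ju-t)\,y_{ju}+\sum_{l\ne j}\sum_vw_lv\,y_{ju,lv}\Big|\le\frac{w_\kappa}{12}\,y_{ju}.\tag{5}$$
Each condition is a pair of linear inequalities with coefficients affine in $t$. We call $y\ge0$ *$\tau$-feasible* if it violates each inequality by at most $\tau$.

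One may think of $y$ as the single and pair marginals of a random digit string, as in the relaxations of Sherali and Adams (1990). Then (5) says that the encoded number has mean close to $t$ conditionally on any one digit. No joint distribution with these marginals need exist, but the digits are determined anyway.

**Lemma 2.** Let $t\in I(b)$.

1. The vector with $y_{ju}=\mathbf 1\{u=b_j\}$ and $y_{ju,lv}=y_{ju}y_{lv}$ satisfies $\mathcal L(t)$.
2. Every $\tau$-feasible $y$ satisfies $y_{jb_j}\ge1-3^{\kappa+1}r\tau/w_\kappa$ for all $j$.

The proof is in Appendix B. With equal radices, a system of size $\mathcal O(\kappa^2r^2)$ distinguishes $r^\kappa$ positions. It tolerates errors almost as large as their spacing $w_\kappa$. Because the system is small, it can be embedded in a smooth game at little cost in amplitude.

## 4 Algorithms

Algorithm 1 works backward in time and has two branches. The first regresses on the whole of $\mathcal Z$. The second discretizes the state and runs exponential weights for each player (Freund and Schapire, 1999), using convolution only in that player's action. At a fixed state, it is related to recent algorithms for adversarial kernel bandits (Iwazaki, 2026; Zhang et al., 2026). The analysis is simpler here because exploration is not charged to the regret.

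---

**Algorithm 1: Regress or Discretize**

*Input:* accuracy $\zeta\in(0,1]$, norm bound $L\ge1$, confidence $\delta$.

*Setup.* Let $\mathcal S^\circ,\mathcal A_i^\circ,\mathcal Z^\circ$ be uniform grids with $\lceil L/\zeta\rceil$ points per axis. If $d_{-1}\le\nu d_S$, use branch R and set $q=d$. Otherwise use branch D and set $q=d_1$. Put
$$N=\lceil(L/\zeta)^{1/(\nu+1)}\rceil,\quad\lambda=\frac{\zeta}{H^2(9N)^q},\quad\iota=\log\frac{4mH|\mathcal Z^\circ|}{\delta},\quad T=\Big\lceil\frac{\iota}{\lambda\zeta}\Big\rceil.$$

Set $\widehat V_{i,H+1}=0$. At stage $h$, a query at $z$ with next state $x'$ yields the targets $Y_i=R_{i,h}(z)+\widehat V_{i,h+1}(x')$. For $h=H,\dots,1$, run the chosen branch and then the extension step.

*Branch R.*

1. Query independent uniform points $u_1,\dots,u_T\in\mathcal Z$, and put $\widehat f_i(z)=T^{-1}\sum_tD_N(z-u_t)Y_{i,t}$.
2. For each $x\in\mathcal S^\circ$, let $\pi_h(x)$ be an exact CCE of the finite game $\widehat f(x,\cdot)$ on the action grids. Put $\widehat V_{i,h}(x)=\widehat f_i(x,\pi_h(x))$.

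*Branch D.* For each $x\in\mathcal S^\circ$:

1. In round $t=1,\dots,T$, let $\mu_{i,t}(a_i)\propto\exp(\lambda\sum_{t'<t}\widehat g_{i,t'}(a_i))$ on $\mathcal A_i^\circ$. For each $i$, draw $u$ uniformly from $\mathcal A_i$ and $a_{-i}$ from $\bigotimes_{j\ne i}\mu_{j,t}$. Query $(x,u,a_{-i})$ and put $\widehat g_{i,t}(a_i)=D_N(a_i-u)Y_i$.
2. Put $\pi_h(x)=T^{-1}\sum_t\bigotimes_j\mu_{j,t}$. Let $\widehat V_{i,h}(x)$ be the average of $Y_i$ over $T$ fresh queries with $a\sim\pi_h(x)$.

*Extension.* Clip $\widehat V_{i,h}$ to $[0,H-h+1]$. Extend it and $\pi_h$ to $\mathcal S$ by nearest grid points.

*Output:* $\pi$ or, in the zero-sum case, the product of its marginals.

---

### 4.1 Theoretical Guarantees

**Theorem 3.** Fix $\varepsilon,\delta\in(0,1)$. For suitable $\zeta$ and $L$, Algorithm 1 uses
$$n=\widetilde{\mathcal O}\big(K_H\,\varepsilon^{-e^\star}\big)$$
queries, where $K_H$ does not depend on $\varepsilon$. With probability at least $1-\delta$:

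1. under Assumption 1, the product of the marginals of $\pi$ is an $\varepsilon$-Nash equilibrium, and $K_H$ is at most exponential in $H$;
2. under Assumption 2, $\pi$ is an $\varepsilon$-CCE, and $K_H$ is polynomial in $H$.

The proof is in Appendix A. Exponential dependence on $H$ is already necessary for Lipschitz MDPs (Maran et al., 2024b).

### 4.2 Tightness and comparison with the state of the art

**Theorem 4.** Let $m\ge2$, $H\ge2$ and $\varepsilon\le1/C$. Consider the games that satisfy Assumption 2 with $C_{\mathcal T}=1$ and have $\sum_iR_{i,h}=1$. Suppose that an algorithm makes at most $n$ queries and, on each such game, returns with probability at least $2/3$ a policy with
$$\int_{\mathcal S}\operatorname{gap}(\pi,x)\,dx\le\varepsilon.$$
Then
$$n\ge\begin{cases}C^{-1}\,\varepsilon^{-e^\star}&\text{if }d_{-1}<\nu d_S\text{ or }\nu=0,\\[2pt] e^{-C\sqrt{\log(1/\varepsilon)}}\,\varepsilon^{-e^\star}&\text{otherwise.}\end{cases}$$

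The proof is in Appendix C. For $m=2$ the hard games are zero-sum and satisfy Assumption 1, so the exponent in both parts of Theorem 3 is optimal. The lower bound needs accuracy only on average over the initial state.

The closest earlier product lower bound that we know for zero-sum games with a generative model is that of Zhang et al. (2020). It concerns algorithms that sample without knowing the reward, and in the tabular case it cannot extend to all algorithms (Li et al., 2022). Theorem 4 allows known rewards and fully adaptive sampling.

As an example, take scalar states and actions. For $\nu=0$, both the MDP and the game have exponent $4$. For $\nu=1$, the MDP has exponent $3$, while the game has exponent $7/2$ for every $m\ge2$. In general, $e^\star\to2$ as $\nu\to\infty$ with the dimensions fixed. If instead $d_{-1}\ge\nu d_S$, then $e^\star=2+d_S+d_1/(\nu+1)$, and the state costs as much as in a Lipschitz game.

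**Extension to finite action sets.** The phenomenon does not require continuous actions. For finite action sets, we take the norms in Assumptions 1 and 2 in the state variable, uniformly over joint actions.

**Theorem 5.** Let player 1 have $A$ actions and every other player have $B\le A$ actions. The guarantees of Theorem 3 can be achieved with
$$\widetilde{\mathcal O}\Big(K_H\,A\,\varepsilon^{-2}\min\big\{B^{m-1}\varepsilon^{-d_S/(\nu+1)},\ \varepsilon^{-d_S}\big\}\Big)$$
queries. Conversely, let $m,H\ge2$, $\nu\ge1$, $B\ge C$ and $\varepsilon\le C^{-1}B^{-m(\nu+1)/d_S}$. Every algorithm with the guarantee of Theorem 4 needs
$$n\ge C^{-1}AB^{m-1}\,\varepsilon^{-2-d_S/(\nu+1)}.$$

For two players at high accuracy, the coefficient of the optimal rate is thus at most of order $A+B$ when $\nu=0$. It is of order $AB$ for every $\nu\ge1$.

## 5 Conclusions and future works

We have determined the sample complexity exponent of smooth Markov games for all dimensions, all orders $\nu$ and any fixed number of players. With one agent, regression and discretization are reconciled by a single algorithm. With opponents, they give two different rates, and the smaller one is optimal.

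**Future work.** We do not know whether the factor $\exp(\mathcal O(\sqrt{\log(1/\varepsilon)}))$ can be reduced to a polylogarithm. The exponent for correlated equilibria is also open. Finally, Belomestny (2026) shows that estimating the value of an MDP at one state can be much cheaper than learning a policy everywhere. The same question can be asked for games.

## Appendix A. Proof of Theorem 3

We first analyze one stage, conditionally on the samples of the later stages.

**Proposition 6.** Let $g_i=R_{i,h}+P_h\widehat V_{i,h+1}$. Suppose that $f_i:\mathcal Z\to[0,H-h+1]$ satisfy $\|f_i\|_\nu\le L$ and $\sup_z|f_i-g_i|\le\Delta$. With probability at least $1-\delta/H$, for all $x$ and $i$,
$$\sup_{a_i}f_i(x,a_i,\pi_{-i,h}(x))\le f_i(x,\pi_h(x))+\eta,\qquad|\widehat V_{i,h}(x)-f_i(x,\pi_h(x))|\le\eta,\tag{6}$$
where $\eta=C(\Delta+\zeta)$.

*Proof.* Rounding to the grids changes $f_i$ by at most $d\zeta$, and clipping cannot increase the error. It is therefore enough to consider grid states and grid actions. By (2), whether we convolve in all variables or only in $a_i$,
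$$|D_N*g_i-f_i|\le3^d\Delta+CLN^{-\nu-1}\le C(\Delta+\zeta).\tag{7}$$

*Branch R.* By Lemma 1 and the exponential Markov inequality,
$$|\widehat f_i(z)-(D_N*g_i)(z)|\le\zeta+\frac{\iota}{\lambda T}\le2\zeta$$
except with probability $2e^{-\iota}$. A union bound over $i$ and $z\in\mathcal Z^\circ$, together with (7), shows that $\widehat f$ is within $C(\Delta+\zeta)$ of $f$ on the grid. An exact CCE of $\widehat f$ then satisfies (6).

*Branch D.* Fix $x$ and $i$. Let $G_t=D_N*g_i(x,\cdot,\mu_{-i,t})$ and
$$W_t=\frac1{|\mathcal A_i^\circ|}\sum_{a_i\in\mathcal A_i^\circ}\exp\Big(\lambda\sum_{t'\le t}\widehat g_{i,t'}(a_i)\Big).$$
Then $W_t/W_{t-1}=\sum_{a_i}\mu_{i,t}(a_i)e^{\lambda\widehat g_{i,t}(a_i)}$. By Lemma 1, the processes
$$W_t\exp\Big(-\lambda\sum_{t'\le t}\big[G_{t'}(\mu_{i,t'})+\zeta\big]\Big),\qquad\exp\Big(\lambda\sum_{t'\le t}\big[G_{t'}(a_i)-\widehat g_{i,t'}(a_i)-\zeta\big]\Big)$$
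are supermartingales starting at $1$. Each exceeds $e^\iota$ at time $T$ with probability at most $e^{-\iota}$.

Suppose that none does. Since $\lambda\sum_t\widehat g_{i,t}(a_i)\le\log W_T+\iota$, every grid action satisfies
$$\frac1T\sum_t\big[G_t(a_i)-G_t(\mu_{i,t})\big]\le2\zeta+\frac{3\iota}{\lambda T}\le5\zeta.$$
Replacing $G_t$ by $f_i(x,\cdot,\mu_{-i,t})$ through (7) proves the first inequality in (6).

By Hoeffding's inequality, $\widehat V_{i,h}(x)$ is within $\zeta$ of $g_i(x,\pi_h(x))$ except with probability $2e^{-\iota}$. This proves the second inequality. The total failure probability is at most $m|\mathcal S^\circ|(|\mathcal A_1^\circ|+3)e^{-\iota}\le\delta/H$. ∎

We now work on the event that (6) holds at every stage.

**Part I: Zero-sum games.** Let $Q^*_{H+1}=0$ and $Q_h^*=\mathcal T_hQ^*_{h+1}$. Put $V^*_{1,h}=\operatorname{val}Q^*_h$ and $V^*_{2,h}=H-h+1-V^*_{1,h}$. Apply Proposition 6 with $f_i=R_{i,h}+P_hV^*_{i,h+1}$, that is, with $f_1=Q_h^*$ and $f_2=H-h+1-Q_h^*$. Assumption 1 allows $L=2HC_{\mathcal T}^H$. We may take
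$$\Delta_h=\max_i\|\widehat V_{i,h+1}-V^*_{i,h+1}\|_\infty,\qquad\eta_h=C(\Delta_h+\zeta).$$

By the minimax theorem, $\sup_{a_i}f_i(x,a_i,\pi_{-i,h}(x))\ge V^*_{i,h}(x)$. Thus (6) gives $f_i(x,\pi_h(x))\ge V^*_{i,h}(x)-\eta_h$ for both players. The two payoffs and the two values have the same sum, so
$$|f_i(x,\pi_h(x))-V^*_{i,h}(x)|\le\eta_h.$$
It follows that $\Delta_{h-1}\le2\eta_h$. Since $\Delta_H=0$, we get $\eta_h\le C^H\zeta$ for all $h$.

It also follows that $\sup_{a_i}f_i(x,a_i,\pi_{-i,h}(x))\le V^*_{i,h}(x)+2\eta_h$. Backward induction gives $V^\dagger_{i,1}\le V^*_{i,1}+2\sum_h\eta_h$. Let $\bar\pi$ be the product of the marginals, which has the same best-response values as $\pi$. Then
$$V^{\bar\pi}_{i,1}=H-V^{\bar\pi}_{3-i,1}\ge H-V^\dagger_{3-i,1}\ge V^*_{i,1}-2\sum_h\eta_h.$$
Its gap is at most $4HC^H\zeta$, and we take $\zeta=\varepsilon/(4HC^H)$.

**Part II: General-sum games.** Under Assumption 2, take $f_i=g_i$, $\Delta=0$ and $L=C_{\mathcal T}H$. With $\eta=C\zeta$, backward induction in (6) gives
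$$|\widehat V_{i,h}-V^\pi_{i,h}|\le(H-h+1)\eta,\qquad V^\dagger_{i,h}\le\widehat V_{i,h}+2(H-h+1)\eta.$$
The gap is at most $3H\eta$, and we take $\zeta=\varepsilon/(3CH)$.

**Part III: Number of queries.** Branch R uses $HT$ queries, and branch D uses $(m+1)HT|\mathcal S^\circ|$. These are, respectively,
$$\widetilde{\mathcal O}\Big(H^3\zeta^{-2}(L/\zeta)^{d/(\nu+1)}\Big)\quad\text{and}\quad\widetilde{\mathcal O}\Big(H^3\zeta^{-2}(L/\zeta)^{d_S+d_1/(\nu+1)}\Big).$$
The algorithm selects the smaller exponent, which is $e^\star$. ∎

## Appendix B. Proof of Lemma 2

The first claim follows by substitution. For the second, write $t=\sum_lw_lb_l+t'$ with $0\le t'\le w_\kappa/12$, and define
$$e_j=w_j\sum_u|u-b_j|\,y_{ju}.$$
The expression inside the absolute value in (5) equals
$$w_j(u-b_j)y_{ju}-t'y_{ju}+\sum_{l\ne j}\sum_vw_l(v-b_l)y_{ju,lv}+\sum_{l\ne j}w_lb_l\Big(\sum_vy_{ju,lv}-y_{ju}\Big).$$
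By (3) and $\tau$-feasibility in (4), the last sum has absolute value at most $\tau/3$. Hence
$$w_j|u-b_j|\,y_{ju}\le\frac{w_\kappa}6y_{ju}+\frac{4\tau}3+\sum_{l\ne j}\sum_vw_l|v-b_l|\,y_{ju,lv}.$$

The terms with $l>j$ add up to at most
$$\sum_{l>j}w_lr_l(y_{ju}+\tau)\le\frac{w_j}3y_{ju}+\frac\tau3.$$
If $u\ne b_j$, then $|u-b_j|\ge1$. Since $w_\kappa/6+w_j/3\le w_j/2$, we can move both multiples of $y_{ju}$ to the left:
$$\frac12w_j|u-b_j|\,y_{ju}\le\frac{5\tau}3+\sum_{l<j}\sum_vw_l|v-b_l|\,y_{ju,lv}.$$

Sum this over $u\ne b_j$. By (4) and the symmetry of the pair variables, $\sum_uy_{ju,lv}\le y_{lv}+\tau$. By (3), $\sum_l\sum_vw_l|v-b_l|\le r/3$. Therefore
$$e_j\le4r\tau+2\sum_{l<j}e_l,$$
and induction gives $e_j\le4\cdot3^{j-1}r\tau$. Finally,
$$y_{jb_j}\ge1-\tau-\frac{e_j}{w_j}\ge1-\frac{3^{\kappa+1}r\tau}{w_\kappa}.\qquad∎$$

## Appendix C. Proofs from Section 4.2

Player 1 will audit the other players and will also search for a hidden bonus. Using incentives to make players compute is familiar from hardness proofs for Nash equilibria (Daskalakis et al., 2009). Here every check is linear in the audited player's strategy, so the construction applies to zero-sum games and to CCEs.

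### C.1 Proof of Theorem 4

**Part I: Addresses and bumps.** Fix integers $k,G\ge1$. Put $\kappa=mk$, and fix radices $r_1,\dots,r_\kappa\le r$ as in Section 3.3. Divide the digit positions into the blocks $J_i=\{(i-1)k+1,\dots,ik\}$. In this appendix, set
$$N=G/w_k,\qquad\theta=\frac1{24\kappa d_S},\qquad\Gamma=7md_S\kappa^2r^2.$$

Write each state coordinate as $Gx_c=g_c+t_c$, with $g_c\in\{0,\dots,G-1\}$ and $t_c\in[0,1)$. Call $x$ *marked* if each $t_c$ lies in some interval $I(b^c)$. Its *address* $\xi=(\xi_1,\dots,\xi_m)$ consists of

- the *cell* $\xi_1$, formed by all $g_c$ and all digits $b^c_j$ with $j\in J_1$;
- for $i\ge2$, the *word* $\xi_i$, formed by all digits $b_j^c$ with $j\in J_i$.

Let $\Xi=\Xi_1\times\dots\times\Xi_m$ be the set of addresses, and let $X_\xi$ be the cube of states with address $\xi$. These cubes have equal volumes, with total $v_0=(4^{-\kappa}/12)^{d_S}$.

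By (3), the marked states of one cell lie in a cube $(p+[0,1/2]^{d_S})/N$, where the integer vector $p$ differs between cells. Rescaling a fixed cutoff gives smooth functions $\chi_{\xi_1}:\mathcal S\to[0,1]$ with disjoint supports. Each equals $1$ on the marked states of its cell and has derivatives of order $o\le\nu+1$ bounded by $CN^o$.

A *bump* is a smooth function with values in $[0,1]$ that equals $1$ at some point, its *peak*. For every positive integer $M$, half of $\mathbb T^q$ carries $M^q$ bumps with disjoint supports and derivatives of order $o\le\nu+1$ bounded by $CM^o$. In each $\mathcal A_i$, place *coarse* bumps with $M=\Gamma$ in one half and *fine* bumps with $M=N$ in the other.

We assume the following conditions, which are verified in Part V:
$$|\Xi_i|\le N^{d_i}\quad(i\ge2),\qquad3^{\kappa+1}r\,\Gamma^{\nu+2}w_k^{\nu+1}\le\theta w_\kappa.\tag{8}$$

**Part II: The game.** For a small constant $c_0$, define
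$$\alpha=c_0\theta\,\Gamma^{-\nu-2}G^{-\nu-1},\qquad\gamma=c_0N^{-\nu-1},\qquad\beta=\theta\gamma/2.$$
The second condition in (8) is equivalent to
$$3^{\kappa+1}r\gamma\le\alpha w_\kappa.\tag{9}$$
In particular, $\gamma\le\alpha$ and $\Gamma\le N$.

*The audited players.* Give player $i\ge2$ one coarse bump for each pair consisting of a state coordinate $c$ and a variable of $\mathcal L$. There are at most $\Gamma$ such pairs. Let $y^c(a_i)$ be the vector of the bumps belonging to $c$, multiplied by $\Gamma/\theta$. Also give this player a fine bump $\phi_{i,o}$ for each word $o\in\Xi_i$.

Let $\ell$ be a fixed smooth $1$-periodic function with $\ell(t)=t$ on $[0,1/2]$. The set $\mathcal F_i$ of *tests* for player $i$ contains two kinds of functions.

- For each $c$ and each inequality $E(t,y)\le0$ of $\mathcal L(t)$, it contains
$$F(x,a_i)=\alpha\,E\big(\ell(Gx_c),\,y^c(a_i)\big).$$
- For each $c$, each $j\in J_i$ and each digit value $u$, it contains
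$$F(x,a_i)=\gamma\Big((1-\theta)\,y^c_{ju}(a_i)-\sum_{o:\ o^c_j=u}\phi_{i,o}(a_i)\Big).$$

The first kind checks the linear system. The second checks that the word played agrees with its solution. There are at most $\Gamma$ tests over all players.

For $x\in X_\xi$, define the *honest strategy* $\mu_i^*$ as follows. For each $c$, put mass $\theta/\Gamma$ on the peak of every variable that equals $1$ in the solution of Lemma 2(1) for $b^c$. Put the remaining mass, which is at least $1-\theta$, on the peak of $\phi_{i,\xi_i}$. Since each $E$ is affine in $y$,
$$F(x,\mu_i^*)\le0\qquad\text{for all }F\in\mathcal F_i.\tag{10}$$

*The auditor.* Give player 1 a coarse bump $\psi_F$ for each test, and fine bumps $\phi_{1,1},\dots,\phi_{1,K}$ with $K=N^{d_1}$. Put $\phi_{1,0}=0$. For a hidden vector $\omega\in\{0,\dots,K\}^\Xi$, define
$$\Psi_i=\sum_{F\in\mathcal F_i}\psi_F(a_1)F(x,a_i),\qquad\Phi_\omega=\sum_{\xi\in\Xi}\chi_{\xi_1}(x)\,\phi_{1,\omega_\xi}(a_1)\prod_{i\ge2}\phi_{i,\xi_i}(a_i).$$
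The summands of $\Phi_\omega$ have disjoint supports, so $0\le\Phi_\omega\le1$. The payoffs are
$$f_1=\sum_{i\ge2}\Psi_i+\beta\Phi_\omega,\qquad f_2=-\Psi_2-\beta\Phi_\omega,\qquad f_i=-\Psi_i\quad(i\ge3).$$
They sum to zero.

*Smoothness.* We use the Leibniz rule and the disjointness of the supports. For the two kinds of tests, $\|\psi_FF\|_\nu$ is at most
$$C\alpha(\Gamma/\theta)(G\Gamma)^{\nu+1}\qquad\text{and}\qquad C\gamma\big(\Gamma^{\nu+2}/\theta+N^{\nu+1}\big),$$
respectively. Also $\|\beta\Phi_\omega\|_\nu\le C\beta N^{\nu+1}$. All three quantities are at most $Cc_0$. Since the $\psi_F$ have disjoint supports, we can choose $c_0$, depending only on the dimensions, $m$ and $\nu$, so that $\|f_i\|_\nu\le1/(2m)$.

*Rewards and transitions.* Fix distinct states $x^1,\dots,x^m$ and a smooth partition of unity $\sigma_1,\dots,\sigma_m$ with $\sigma_i(x^j)=\mathbf 1\{i=j\}$. Set
$$p_1(x^i|z)=\frac1m+f_i(z),\qquad R_{i,2}(x,a)=\frac{1-c_1}m+c_1\sigma_i(x),$$
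where the constant $c_1\in(0,1]$ makes $\|R_{i,2}\|_\nu\le1$. All other rewards equal $1/m$, and all later transitions lead to $x^1$.

This game satisfies Assumption 2 with $C_{\mathcal T}=1$. Its rewards sum to one and do not depend on $\omega$. Only first-stage actions matter, and the expected return of player $i$ is a constant plus $c_1f_i$.

**Part III: Equilibria reveal the hidden actions.**

**Lemma 7.** Let $x\in X_\xi$ and $\omega_\xi\ne0$. Let $\pi$ be a distribution on $\mathcal A$ from which no player can gain more than $\eta=\beta/(8m)$ by deviating in the game $f(x,\cdot)$. Then $\mathbb E_\pi\,\phi_{1,\omega_\xi}(a_1)\ge5/8$.

*Proof.* Let $\bar\Phi\in[0,1]$ be the expectation of $\Phi_\omega$ when player 2 deviates to $\mu_2^*$. By (10), the honest deviations give
$$\mathbb E_\pi[\Psi_2+\beta\Phi_\omega]\le\eta+\beta\bar\Phi,\qquad\mathbb E_\pi\Psi_i\le\eta\quad(i\ge3).$$
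Thus $\mathbb E_\pi f_1\le(m-1)\eta+\beta\bar\Phi$. The equilibrium condition of player 1 now yields
$$f_1(x,a_1,\pi_{-1})\le\beta\big(\tfrac18+\bar\Phi\big)\le\theta\gamma\qquad\text{for every }a_1.\tag{11}$$

Take $a_1$ in (11) to be the peak of $\psi_F$. This gives $F(x,\pi_i)\le\theta\gamma$ for every $F\in\mathcal F_i$, where $\pi_i$ is the marginal of player $i$. By the first kind of test, $y^c(\pi_i)$ is $(\theta\gamma/\alpha)$-feasible for $\mathcal L(t_c)$. Lemma 2 and (9) give $y^c_{jb_j^c}(\pi_i)\ge1-\theta$. By the second kind of test, for each $c$ and $j\in J_i$,
$$\sum_{o:\ o_j^c=b_j^c}\mathbb E_\pi\phi_{i,o}\ge(1-\theta)^2-\theta\ge1-3\theta.$$
The numbers $\mathbb E_\pi\phi_{i,o}$ form a subprobability distribution on words. A union bound over the $kd_S$ digits of a word gives
$$\mathbb E_\pi\phi_{i,\xi_i}\ge1-3\theta kd_S=1-\frac1{8m}\qquad(i\ge2).\tag{12}$$

Next take $a_1$ to be the peak of $\phi_{1,\omega_\xi}$. By (12), this action earns at least $\beta\,\mathbb E_\pi\prod_{i\ge2}\phi_{i,\xi_i}\ge7\beta/8$. Comparison with (11) gives $\bar\Phi\ge3/4$.

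On the support of $\mu_2^*$, every $\phi_{2,o}$ with $o\ne\xi_2$ vanishes. There,
$$\Phi_\omega(x,a)\le\phi_{1,\omega_\xi}(a_1)+\sum_{i\ge3}\big(1-\phi_{i,\xi_i}(a_i)\big).$$
Taking expectations and using (12), we get $3/4\le\bar\Phi\le\mathbb E_\pi\phi_{1,\omega_\xi}+1/8$. ∎

**Part IV: Counting the samples.** Assume that $K\ge8$ and
$$\varepsilon\le\varepsilon_0:=\frac{c_1v_0\beta}{32m}.$$
Draw $\omega$ uniformly from $\{1,\dots,K\}^\Xi$ and run the algorithm. For each $\xi$, draw $x$ uniformly from $X_\xi$. Let $\widehat\omega_\xi$ be the index $\rho$ for which $\phi_{1,\rho}$ has expectation greater than $1/2$ under the returned first-stage policy at $x$. There is at most one such index; if there is none, put $\widehat\omega_\xi=0$.

When the algorithm succeeds, Markov's inequality shows that the gap is at most $c_1\beta/(8m)$ on three quarters of the marked states. By Lemma 7,
$$\frac1{|\Xi|}\sum_\xi\mathbb P(\widehat\omega_\xi=\omega_\xi)\ge\frac23\cdot\frac34=\frac12.\tag{13}$$

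We bound the left side by the change-of-measure argument of Auer et al. (2002). The sets
$$Z_{\xi,\rho}=\Big\{\chi_{\xi_1}\phi_{1,\rho}\prod_{i\ge2}\phi_{i,\xi_i}>0\Big\}$$
are disjoint. Let $n_{\xi,\rho}$ count the first-stage queries in $Z_{\xi,\rho}$, and put $n_\xi=\sum_\rho n_{\xi,\rho}$.

Fix $\xi$ and condition on the other coordinates of $\omega$. Put $t=\lfloor K/(128m\beta^2)\rfloor$. Modify the algorithm so that it stops, with $\widehat\omega_\xi=0$, just before $n_\xi$ would exceed $t$. Let $\mathbb P_\rho$ be the law of this modified run when $\omega_\xi=\rho$, including $\rho=0$.

The games with $\omega_\xi=0$ and $\omega_\xi=\rho$ differ only on $Z_{\xi,\rho}$. There, two transition probabilities change by at most $\beta$, and all are at least $1/(2m)$. Bounding the KL divergence of one query by its $\chi^2$ divergence, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\rho)\le4m\beta^2\,\mathbb E_0n_{\xi,\rho}.$$
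By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_{\rho=1}^K\mathbb P_\rho(\widehat\omega_\xi=\rho)\le\frac1K+\sqrt{\frac{2m\beta^2t}K}\le\frac14.$$

The original run differs from the modified one only if $n_\xi\ge t+1$. Hence
$$\mathbb P(\widehat\omega_\xi=\omega_\xi)\le\frac14+\frac{\mathbb E\,n_\xi}{t+1}.$$
Average over $\xi$, and use (13) and $\sum_\xi n_\xi\le n$. We obtain
$$n\ge\frac{|\Xi|\,K}{512\,m\,\beta^2}.\tag{14}$$

**Part V: Choice of the parameters.** First let $\nu\ge1$, and take $G=1$. Choose $\vartheta_i\in[0,d_i/d_S]$ for $i\ge2$, with sum $\vartheta<\nu$, and put $\vartheta_1=1$. For a positive integer $M$, set
$$r_j=\lfloor M^{\vartheta_i}\rfloor\quad(j\in J_i),\qquad r=M^\nu.$$
Then $N=(4M)^k$ and $|\Xi_i|\le M^{kd_i}\le N^{d_i}$ for $i\ge2$. This is the first condition in (8).

Write $\approx$ for equality up to a factor $C^k$. We have
$$\Gamma\approx M^{2\nu},\quad w_k\approx M^{-k},\quad w_\kappa\approx M^{-k(1+\vartheta)},\quad|\Xi|\approx M^{kd_S(1+\vartheta)},\quad\varepsilon_0\approx\beta\approx M^{-k(\nu+1)}.$$
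The second condition in (8) therefore follows from
$$C^kM^{\nu(2\nu+5)}\le M^{k(\nu-\vartheta)}.\tag{15}$$
Given $k$, let $M$ be the largest integer for which $\varepsilon_0\ge\varepsilon$. This choice does not depend on the $\vartheta_i$, and it gives $\varepsilon\approx M^{-k(\nu+1)}$. Provided that (15) holds, (14) becomes
$$n\ge C^{-k}\,\varepsilon^{-2-(d_S+d_1+\vartheta d_S)/(\nu+1)}.\tag{16}$$

*Case $d_{-1}<\nu d_S$.* Take $\vartheta_i=d_i/d_S$ and a fixed integer $k>\nu(2\nu+5)/(\nu-\vartheta)$. For small $\varepsilon$, the integer $M$ is large, so (15) and $K\ge8$ hold. Then (16) is the claimed bound.

*Case $d_{-1}\ge\nu d_S$, $\nu\ge1$.* Take $k=\lceil\sqrt{\log(1/\varepsilon)}\rceil$. Then $\log M=k/(\nu+1)+\mathcal O(1)$. For small $\varepsilon$, the left side of (15) is thus at most $M^{C'}$ for a constant $C'$. Choose the $\vartheta_i$ with sum $\vartheta=\nu-C'/k$, which is possible in this case. Condition (15) holds, and (16) gives
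$$n\ge C^{-k}\,\varepsilon^{C'd_S/k}\,\varepsilon^{-e^\star}\ge e^{-\mathcal O(k)}\,\varepsilon^{-e^\star}.$$

*Case $\nu=0$.* No tests are needed. Take $k=G=1$, $r_1=M$ and $r_j=1$ for $j\ge2$, so that each $\Xi_i$ with $i\ge2$ is a singleton. Set $\Psi_i=0$ and $\phi_{i,\xi_i}=1$ for $i\ge2$. The norm bound holds without (8). Lemma 7 is immediate, because $f_1=\beta\phi_{1,\omega_\xi}(a_1)$ on $X_\xi$. Choosing $M$ as before, (14) gives $n\ge C^{-1}\varepsilon^{-2-d_S-d_1}$. ∎

### C.2 Proof of Theorem 5

**Upper bound.** Use the finite action sets as their own grids. On the action factor of player $i$, replace the kernel by $|\mathcal A_i|\,\mathbf 1\{a_i=u_i\}$. Under the uniform measure, this kernel has $L^1$ norm $1$, has supremum $|\mathcal A_i|$, and reproduces every function. Lemma 1 and Appendix A then apply with $(9N)^q$ replaced by $(9N)^{d_S}AB^{m-1}$ in branch R and by $A$ in branch D. We run the cheaper branch.

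**Lower bound.** Use the construction of Section C.1, with indicators of distinct actions in place of the action bumps and with $K=\lfloor A/2\rfloor$. The norm bounds remain valid, since there are no derivatives in the actions. The first condition in (8) is replaced by $\Gamma\le B/2$ and $|\Xi_i|\le B/2$ for $i\ge2$. Take
$$k=m(2\nu+5)+1,\qquad M=\big\lfloor(B/2)^{1/(kd_S)}\big\rfloor,$$
with $r_j=r=M^m$ for $j\in J_1$ and $r_j=M$ otherwise.

For $i\ge2$, we have $B/C\le|\Xi_i|=M^{kd_S}\le B/2$. Since $k>2m$, we also have $\Gamma\le CM^{2m}\le B/2$ for large $B$. As $\nu\ge1$,
$$w_k^{\nu+1}\le M^{-2mk},\qquad w_\kappa\ge C^{-1}M^{-(2m-1)k}.$$
The second condition in (8) thus follows from $CM^{m(2\nu+5)}\le M^k$. This holds for large $B$, whatever the value of $G$.

Finally, $\varepsilon_0$ is a constant multiple of $N^{-\nu-1}$, where $N=G(4M^m)^k$. The assumed bound on $\varepsilon$ ensures that $\varepsilon_0\ge\varepsilon$ at $G=1$. Let $G$ be the largest integer with this property. Then $N^{-\nu-1}$ and $\beta$ are within constant factors of $\varepsilon$, and $|\Xi|\ge C^{-1}N^{d_S}B^{m-1}$. Substituting in (14) gives
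$$n\ge C^{-1}AB^{m-1}\,\varepsilon^{-2-d_S/(\nu+1)}.\qquad∎$$
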